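# POINT-OF-VIEW DISTRIBUTIONS ON ARBITRARY GRAPHS: AN EXACT CONVERGENCE CRITERION AND FOUR SHARP RATES OF AGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the long-run behavior of *point-of-view (POV) distributions*, which arise from products of odds-weighted graph matrices driven by a sequence of categorical distributions. On a complete graph, they are known to recover the limit of a convergent sequence when that limit is not a point mass. For every connected graph and every limit in the closed simplex, we determine whether convergence of a strictly positive sequence forces convergence of POV. It does so at all limits exactly when the graph is complete multipartite. We then remove the convergence assumption. On complete graphs, POV tracks an arbitrary sequence with an error bound independent of the number of nodes, and it converges if and only if the sequence does. Finally, we find the exact order of the worst-case disagreement between two nodes at level $m$. It is $2^{-m}$ on complete graphs, $1/m$ on the other complete bipartite graphs, $\log m/(m\log\log m)$ on the remaining complete multipartite graphs, and constant on all other connected graphs.

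## 1 INTRODUCTION

A distribution over the node attributes of a graph can be reweighted by the walks that leave a given node. The result is that node's *point of view* on the distribution (Langari et al., 2026). When the distribution changes over time, as a policy does during learning, the points of view depend on its entire history. In this paper, we determine when they settle to a limit and how quickly different nodes come to agree.

Formally, let $\mathcal G=(V,E,X)$ be a connected attributed graph with adjacency matrix $A$, and let $\mathcal P=\{P^{(k)}\}_{k\ge1}$ be a sequence of distributions indexed by $V$. The level-$m$ points of view are the normalized rows of

$$\prod_{k=1}^m\Big(I+A\,\mathrm{diag}\Big(\frac{P^{(k)}}{1-P^{(k)}}\Big)\Big)-I .$$

Anonymous (2026, Theorems 5.3 and 5.4) proves two limit theorems for them. For a constant, strictly positive sequence, they converge to a left Perron vector. On a complete graph, they converge to $P$ whenever $P^{(k)}\to P$ and $P$ is not a point mass.

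The difficulty in going further lies at the boundary of the simplex, where the odds can vanish or diverge. The limiting weighted matrix may then be reducible, nilpotent or undefined. Our contributions are as follows.

**An exact convergence criterion.** We characterize the pairs $(\mathcal G,P)$ for which POV converges along every strictly positive sequence tending to $P$, and we identify the limit (Theorem 4.2). This contains both theorems above. Every $P$ qualifies if and only if $\mathcal G$ is complete multipartite (Corollary 4.3).

**Complete-graph recovery without convergence.** We bound the distance between POV and the current term of an arbitrary sequence. Recovery thereby extends to point masses and acquires a rate and a converse (Theorem 5.1).

**Sharp rates of agreement.** For every connected graph, we determine up to constant factors the largest possible distance between two node-level points of view. Exactly four rates occur (Theorem 5.3).

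## 2 RELATED WORK

**Point-of-View Distributions.** Langari et al. (2026) introduce POV and prove complete-graph recovery for a fixed distribution. Anonymous (2026) gives the sequential construction and the two theorems that we strengthen. We take from these works the definitions, the eigenvector identity $PW(P)=P$ on complete graphs, and the diagonal symmetrization of $W(P)$.

**Asymptotically Constant Matrix Products.** Normalized products of nonnegative matrices tending to a primitive matrix are well understood (Seneta, 2006, Chapter 3; Friedland, 2006), and Pituk & Pötzsche (2018) treat slowly varying factors. Theorems of Poincaré–Perron type cover limits with a simple dominant eigenvalue (Pituk, 2002; Borcea et al., 2011). Convergence under condition (R1) below belongs to this classical theory, and our proof of that case is the usual Poincaré cone argument. The new parts of Theorem 4.2 are condition (R2), where the limiting weighted matrix is nilpotent or undefined, and the converse.

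**Merging of Inhomogeneous Products.** Asymptotic agreement of normalized rows is known as weak ergodicity, or merging (Hajnal, 1976; Saloff-Coste & Zúñiga, 2010). Rates usually come from the contraction coefficient of Birkhoff (1957) or from Doeblin-type minorizations (Champagnat & Villemonais, 2016; Bansaye et al., 2017). Products with zero entries are studied by Olivier & Thomas (2009), and random ones by Thomas (2013) and Gerencsér & Szemerédi (2026). Our rates assume neither randomness nor any minorization beyond the first factor. On complete graphs we combine a total-variation estimate in the style of Dobrushin (1956) with the fact that $A$ has exactly one positive eigenvalue. Among connected graphs, this spectral property characterizes the complete multipartite ones (Smith, 1970). The proofs use only standard linear algebra, including the Perron–Frobenius theorem.

## 3 NOTATION AND PRELIMINARIES

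Throughout, $\mathcal G=(V,E,X)$ is finite, simple, undirected and connected, with $V=\{v_1,\dots,v_n\}$ and $n\ge2$. The attributes enter only through their indices, and we often write $i$ for $v_i$. The neighborhood of $j$ is $N(j)$, and the subgraph induced by $S$ is $\mathcal G[S]$. The graph is *complete multipartite* if $V$ splits into parts so that two nodes are adjacent exactly when their parts differ. Equivalently, nonadjacent nodes have equal neighborhoods.

Vectors are rows unless stated otherwise, $e_i$ is a standard basis vector, and $x(U)=\sum_{j\in U}x_j$. We write $\rho$ for the spectral radius, $\Delta^{n-1}$ for the probability simplex, and

$$d(x,y)=\tfrac12\|x-y\|_1=\max_{U\subseteq V}\big(x(U)-y(U)\big)$$

for total variation distance on $\Delta^{n-1}$. A distribution is *admissible* if it is not a point mass, and a sequence is admissible if all its terms are. For admissible $P$, set

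$$w_j=w(P)_j=\frac{P_j}{1-P_j},\qquad W(P)=A\,\mathrm{diag}(w),\qquad K(P)=I+W(P).$$

Thus

$$(xK(P))_j=x_j+w_j\,x(N(j)).\tag{1}$$

The odds satisfy

$$w(V)\ge1,\qquad w(U)\,w(V\setminus U)\le1\quad\text{for all }U\subseteq V.\tag{2}$$

The first inequality follows from $w_j\ge P_j$. For the second, if $0<P(U)<1$ then $w(U)\le P(U)/P(V\setminus U)$, and likewise for the complement. Otherwise one factor is zero.

**Definition 3.1** (Anonymous, 2026). For an admissible sequence $\mathcal P$, let $w^{(k)},W^{(k)},K^{(k)}$ correspond to $P^{(k)}$. Put $R_0=I$, $R_m=K^{(1)}\cdots K^{(m)}$ and $M_m=R_m-I\ge0$. Whenever the rows involved are nonzero,

$$\mathsf{pov}(v_i,\mathcal P,m)=\frac{e_iM_m}{\|e_iM_m\|_1},\qquad \mathsf{pov}(\mathcal G,\mathcal P,m)=\frac1n\sum_{i=1}^n\mathsf{pov}(v_i,\mathcal P,m).$$

We also use $r_{i,m}=\|e_iR_m\|_1$ and $p_{i,m}=e_iR_m/r_{i,m}$. The distribution $p_{i,m}$ is a mixture of $\mathsf{pov}(v_i,\mathcal P,m)$ and $e_i$, with weight $1/r_{i,m}$ on $e_i$. Hence

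$$d\big(\mathsf{pov}(v_i,\mathcal P,m),\,p_{i,m}\big)\le 1/r_{i,m}.\tag{3}$$

## 4 POINTS OF VIEW ALONG CONVERGENT SEQUENCES

In this section, we describe the limits $P$ that determine the limiting point of view, whatever the speed and direction of approach.

**Definition 4.1** (Regular distribution). Let $P\in\Delta^{n-1}$ have support $S$; point masses are allowed. We call $P$ *regular* for $\mathcal G$ in the following two cases.

- **(R1)** $\mathcal G[S]$ has an edge, and exactly one of its connected components $C$ maximizes $\rho(W(P)_{C,C})$. Then $\pi_P$ is the normalized left Perron vector of $W(P)_{C,C}$, extended by zero.
- **(R2)** $\mathcal G[S]$ has no edge, and for each $s\in S$ every edge of $\mathcal G$ has an endpoint in $N(s)$. Then $\pi_P=w(P)/\|w(P)\|_1$ if $|S|\ge2$, and $\pi_P=P$ if $|S|=1$.

**Theorem 4.2** (Convergence of POV at an arbitrary limit). *Let $P\in\Delta^{n-1}$.*

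*(a) Suppose that $P$ is regular and that $\mathcal P$ is an admissible sequence tending to $P$. Then*

$$\lim_{m\to\infty}\mathsf{pov}(v_i,\mathcal P,m)=\pi_P$$

*if and only if $(M_m)_{i,j}>0$ for some $m$ and some $j$ in the support of $\pi_P$. If at least $n$ terms of $\mathcal P$ are strictly positive, this condition holds at every node, and $\mathsf{pov}(\mathcal G,\mathcal P,m)\to\pi_P$.*

*(b) Suppose that $P$ is not regular. Then there is a strictly positive sequence tending to $P$ for which neither $\mathsf{pov}(\mathcal G,\mathcal P,m)$ nor any $\mathsf{pov}(v_i,\mathcal P,m)$ converges.*

Every strictly positive $P$ satisfies (R1). On a complete graph, every admissible $P$ satisfies (R1) with $\pi_P=P$, and the condition on $M_m$ holds because $P_j>0$ for some $j\ne i$. These two special cases give Theorems 5.3 and 5.4 of Anonymous (2026).

Regularity can depend on edges far from the support. On the path $v_1v_2v_3v_4$, the point mass at $v_2$ is regular. The point mass at $v_1$ is not, because of the edge $v_3v_4$. The next corollary identifies the graphs with no such exceptions.

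**Corollary 4.3.** *The graph-level point of view converges along every convergent sequence of strictly positive distributions if and only if $\mathcal G$ is complete multipartite.*

## 5 POINTS OF VIEW ALONG ARBITRARY SEQUENCES

In this section, the sequence need not converge. We first treat complete graphs and then compare all connected graphs.

### 5.1 COMPLETE-GRAPH RECOVERY WITHOUT CONVERGENCE

On a complete graph, every row of $W^{(1)}$ is nonzero, so all points of view are defined.

**Theorem 5.1** (Tracking and exact recovery). *Let $\mathcal G$ be complete, let $\mathcal P$ be any admissible sequence, and put $\kappa=\big(2/(1-\max_jP^{(1)}_j)\big)^{1/2}$. For all nodes $v_i,v_j$ and all $m\ge1$,*

$$d\big(\mathsf{pov}(v_i,\mathcal P,m),\mathsf{pov}(v_j,\mathcal P,m)\big)\le3\kappa\,2^{-m},\tag{4}$$

$$d\big(\mathsf{pov}(v_i,\mathcal P,m),P^{(m)}\big)\le(1+\kappa)2^{-m}+\sum_{k=1}^{m-1}2^{k-m}\,d\big(P^{(k)},P^{(k+1)}\big).\tag{5}$$

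*For $m\ge2$, we also have*

$$d\big(\mathsf{pov}(v_i,\mathcal P,m),P^{(m)}\big)\le4\kappa\,2^{-m}+d\big(\mathsf{pov}(v_i,\mathcal P,m),\mathsf{pov}(v_i,\mathcal P,m-1)\big).\tag{6}$$

*Consequently, for every $P\in\Delta^{n-1}$, including point masses, and every node $v_i$,*

$$P^{(m)}\to P\iff\mathsf{pov}(v_i,\mathcal P,m)\to P\iff\mathsf{pov}(\mathcal G,\mathcal P,m)\to P.$$

By (5), the tracking error tends to zero whenever $d(P^{(k)},P^{(k+1)})\to0$, even if the sequence is dense in the simplex. If no entry of $P^{(1)}$ exceeds $1/2$, then $\kappa\le2$ for every $n$.

### 5.2 WORST-CASE AGREEMENT OF POINTS OF VIEW

Inequality (4) says that the nodes of a complete graph come to agree under any input. The following quantity measures this effect on a general graph.

**Definition 5.2.** For a strictly positive distribution $P$, the *worst-case disagreement at level $m$* is

$$\mathsf{Dis}(\mathcal G,P,m)=\sup_{\mathcal P:\;P^{(1)}=P}\ \max_{i,j}\ d\big(\mathsf{pov}(v_i,\mathcal P,m),\mathsf{pov}(v_j,\mathcal P,m)\big),$$

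where $\mathcal P$ ranges over admissible sequences.

All these points of view are defined, since $M_m\ge W(P)$. By continuity, restricting to strictly positive sequences gives the same supremum.

**Theorem 5.3** (Four rates of agreement). *Let $P$ be strictly positive. As $m\to\infty$, up to positive constant factors depending only on $\mathcal G$ and $P$,*

$$\mathsf{Dis}(\mathcal G,P,m)\asymp\begin{cases}2^{-m}&\text{if }\mathcal G\text{ is complete},\\[3pt] 1/m&\text{if }\mathcal G\text{ is complete bipartite and not complete},\\[3pt] \dfrac{\log m}{m\log\log m}&\text{if }\mathcal G\text{ is any other complete multipartite graph},\\[7pt] 1&\text{otherwise.}\end{cases}$$

The lower bound in the third case uses distributions that come increasingly close to point masses, alternating between two nodes of one part. Each such step creates a fixed amount of unnormalized disagreement. About $\log m/\log\log m$ of them can be made while the row sums remain $O(m)$.

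## 6 CONCLUSION

We characterized the limits at which POV converges on a connected graph, turned complete-graph recovery into an equivalence with explicit error bounds, and found the worst-case rate of agreement for every connected graph. Convergence along all convergent positive sequences and uniform agreement along arbitrary sequences both hold exactly on complete multipartite graphs. We have not optimized the constants. At a non-regular limit, it remains to describe which individual sequences give convergence.

## REFERENCES

Anonymous. Modeling topological impact on node attribute distributions in attributed graphs. Submission to ICLR 2027, 2026.

V. Bansaye, B. Cloez, and P. Gabriel. Ergodic behavior of non-conservative semigroups via generalized Doeblin's conditions. arXiv:1710.05584, 2017.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

J. Borcea, S. Friedland, and B. Shapiro. Parametric Poincaré–Perron theorem with applications. *J. Anal. Math.*, 113, 2011. arXiv:0909.1216.

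N. Champagnat and D. Villemonais. Uniform convergence of penalized time-inhomogeneous Markov processes. arXiv:1603.07477, 2016.

R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory Probab. Appl.*, 1, 1956.

S. Friedland. Convergence of products of matrices in projective spaces. *Linear Algebra Appl.*, 413, 2006.

B. Gerencsér and L. Szemerédi. Convergence rate analysis of ratio consensus algorithms with column-allowable matrices. arXiv:2605.28455, 2026.

J. Hajnal. On products of non-negative matrices. *Math. Proc. Cambridge Philos. Soc.*, 79, 1976.

A. Shiralinasab Langari, L. Yeganeh, and K. K. Nguyen. Modeling topological impact on node attribute distributions in attributed graphs. arXiv:2602.01454, 2026.

É. Olivier and A. Thomas. Projective convergence of columns for inhomogeneous products of matrices with nonnegative entries. arXiv:0908.4171, 2009.

M. Pituk. More on Poincaré's and Perron's theorems for difference equations. *J. Difference Equ. Appl.*, 8, 2002.

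M. Pituk and C. Pötzsche. Ergodicity beyond asymptotically autonomous linear difference equations. *Appl. Math. Lett.*, 86, 2018.

L. Saloff-Coste and J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296, 2010.

E. Seneta. *Non-negative Matrices and Markov Chains*. Springer, revised printing, 2006.

J. H. Smith. Some properties of the spectrum of a graph. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

A. Thomas. Almost sure convergence of products of $2\times2$ nonnegative matrices. arXiv:1302.4715, 2013.

## A PROOFS OF THE THEOREMS

### PROOF OF THEOREM 4.2

We begin with a convergence statement for general starting vectors. It is used in both parts of the theorem.

**Lemma A.1.** *Let $P$ be regular, let $C$ be the support of $\pi=\pi_P$, and let $\mathcal P$ be an admissible sequence tending to $P$. Let $x_0\ge0$ and $x_k=x_0R_k$. If $x_k(C)>x_0(C)$ for some $k$, then $x_k(V)\to\infty$ and $x_k/x_k(V)\to\pi$.*

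*Proof.* Let $S$ be the support of $P$. By (1), each coordinate of $x_k$ is nondecreasing in $k$.

*Case (R1).* Here $K^{(k)}\to K=I+W$, where $W=W(P)$. The columns of $W$ outside $S$ vanish, so $K$ is block triangular. Its diagonal blocks are the matrices $I+W_{C',C'}$ for the components $C'$ of $\mathcal G[S]$, and an identity block. The block for $C$ is primitive. By (R1), $\lambda=1+\rho(W_{C,C})>1$ is therefore a simple eigenvalue of $K$, and all other eigenvalues have smaller modulus. Also $\pi K=\lambda\pi$.

Let the column $h$ be a right Perron vector of $W_{C,C}$, extended by zero. Then $K^{(k)}h\ge(\lambda-o(1))h$ entrywise, and $x_kh>0$ for large $k$. Hence

$$\liminf_{k\to\infty}\|x_k\|_1^{1/k}\ge\lambda.\tag{7}$$

Let $H$ be the $K$-invariant complement of $\mathbb R\pi$. Choose $\lambda'<\lambda$ and a norm on $H$ with $\|zK\|\le\lambda'\|z\|$. Write $x_k=c_k\pi+z_k$ with $z_k\in H$. There are $\varepsilon_k\to0$ such that

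$$|c_k|\ge\lambda|c_{k-1}|-\varepsilon_k\big(|c_{k-1}|+\|z_{k-1}\|\big),\qquad \|z_k\|\le\lambda'\|z_{k-1}\|+\varepsilon_k\big(|c_{k-1}|+\|z_{k-1}\|\big).$$

Fix $\theta>0$. For large $k$, these estimates show that $\|z_{k-1}\|\le\theta|c_{k-1}|$ implies $\|z_k\|\le\theta|c_k|$. So this inequality either holds for all large $k$ or fails for all large $k$. If it fails, the second estimate gives $\limsup\|x_k\|_1^{1/k}\le\lambda'$, contradicting (7). Since $\theta$ is arbitrary, $x_k/c_k\to\pi$. Together with (7), this proves the claim.

*Case (R2).* Fix $s\in S$ and put $N=N(s)$. Since $N$ meets every edge, $N(j)\subseteq N$ for every $j\notin N$. This includes all $j\in S$, and by symmetry $N(j)=N$ for these nodes. Put

$$y_k=x_k(N),\qquad \sigma_k=w^{(k)}(S),\qquad \varepsilon_k=w^{(k)}(V\setminus S),\qquad \Sigma_m=\sum_{k=1}^m\sigma_ky_{k-1}.$$

Then $\varepsilon_k\to0$ and $\sigma_k\ge1/2$ for large $k$. Moreover, $w^{(k)}_j/\sigma_k\to\pi_j$ for $j\in S$, including when $|S|=1$.

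By (1), $\Sigma_m=x_m(S)-x_0(S)$. The hypothesis thus gives $y_k>0$ for some $k$, and monotonicity gives $\Sigma_m\to\infty$. For $j\in S$, the $j$-th coordinate increases at step $k$ by $w_j^{(k)}y_{k-1}$. For $j\notin S\cup N$, it increases by at most $\varepsilon_ky_{k-1}$. Summing over $k$ gives

$$(x_m)_j=(\pi_j+o(1))\,\Sigma_m\qquad\text{for all }j\notin N.$$

It remains to show that $t_k=y_k/x_k(V)$ tends to zero. We have $y_k\le y_{k-1}+\varepsilon_kx_{k-1}(V)$ and $x_k(V)\ge x_{k-1}(V)+\sigma_ky_{k-1}$. Hence, for large $k$,

$$t_k\le\frac{t_{k-1}}{1+t_{k-1}/2}+\varepsilon_k .$$

The map $t\mapsto t/(1+t/2)$ is continuous and increasing, so $t=\limsup t_k$ satisfies $t\le t/(1+t/2)$. Thus $t=0$. ∎

We can now deduce the theorem.

*Proof of (a).* If the condition on $M_m$ holds, apply Lemma A.1 with $x_0=e_i$ and use (3). If it fails, the point of view vanishes on the support of $\pi_P$ whenever it is defined, so it cannot tend to $\pi_P$.

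The matrix $M_m$ is the sum of the products $W^{(k_1)}\cdots W^{(k_l)}$ over $l\ge1$ and $k_1<\dots<k_l\le m$. Any two nodes, equal or not, are joined by a walk of length between $1$ and $n$. Hence $M_m$ is strictly positive once $n$ of the first $m$ distributions are. ∎

*Proof of (b).* We first find a set $U$, a number $\gamma>0$, and admissible distributions $Q_\epsilon,Q'_\epsilon$ tending to $P$ as $\epsilon\to0$, with the following property. For all small $\epsilon>0$ and all strictly positive $x$,

$$\lim_{t\to\infty}\frac{(xK(Q_\epsilon)^t)(U)}{(xK(Q_\epsilon)^t)(V)}=0,\qquad \lim_{t\to\infty}\frac{(xK(Q'_\epsilon)^t)(U)}{(xK(Q'_\epsilon)^t)(V)}>2\gamma.\tag{8}$$

Note that a strictly positive $x$ satisfies the hypothesis of Lemma A.1 for any constant sequence that is admissible and regular.

Suppose that $\mathcal G[S]$ has an edge. Then two components $C,C'$ attain the maximum in (R1). Put

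$$Q_\epsilon=(1-\epsilon)P+\epsilon P(\cdot\mid C),\qquad Q'_\epsilon=(1-\epsilon)P+\epsilon P(\cdot\mid C').$$

Each of these strictly increases the odds on one component and decreases them on the others. That component becomes the unique maximizer. With $U=C'$, Lemma A.1 shows that the limits in (8) are $0$ and $1$.

Suppose instead that $\mathcal G[S]$ has no edge. Then there are $s\in S$ and an edge $ab$ with $a,b\notin N(s)$. Choose $u\in N(s)$, and put $U=\{s\}$ and

$$Q_\epsilon=(1-\epsilon)P+\tfrac\epsilon2(e_a+e_b),\qquad Q'_\epsilon=(1-\epsilon)P+\epsilon e_u.$$

The distribution $Q_\epsilon$ vanishes on $N(s)$. Under $K(Q_\epsilon)$, the mass on $N(s)$ is therefore constant, and the mass at $s$ grows linearly. The mass on $\{a,b\}$ is multiplied by at least $1+\epsilon/2$ at each step. This gives the first limit.

The support of $Q'_\epsilon$ induces a star with center $u$ and leaf set $S'=S\cap N(u)\ni s$, together with isolated nodes. Thus $Q'_\epsilon$ satisfies (R1). Write $w=w(Q'_\epsilon)$. The Perron root of the star is $\rho=(w_uw(S'))^{1/2}$, which is at most $1$ by (2). A left Perron vector has entry $\rho$ at $u$ and $w_j$ at each $j\in S'$. By Lemma A.1, the second limit equals

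$$\frac{w_s}{\rho+w(S')}\ge\frac{w_s}{1+w(S)}.$$

As $\epsilon\to0$, the right side has a positive limit, which is $1$ if $S=\{s\}$. This proves (8).

Now start the sequence with $n$ uniform distributions, so that $R_m$ is strictly positive for all $m\ge n$. Choose small $\epsilon_l\to0$ and append blocks for $l=1,2,\dots$ as follows.

- For odd $l$, append copies of $Q_{\epsilon_l}$ until $p_{i,m}(U)<\gamma$ for all $i$.
- For even $l$, append copies of $Q'_{\epsilon_l}$ until $p_{i,m}(U)>2\gamma$ for all $i$.

Each block is finite by (8). Before starting the next block, replace the distribution in the current one by a strictly positive distribution within distance $\epsilon_l$. By continuity, this can be done while keeping the $n$ strict inequalities.

The resulting sequence is strictly positive and tends to $P$. By (1) and (2), each step after the $n$-th increases $r_{i,m}$ by at least the smallest entry of $R_n$, so $r_{i,m}\to\infty$. By (3), the mass that each node-level point of view gives to $U$ has lower limit at most $\gamma$ and upper limit at least $2\gamma$. The oscillations occur at the same times for all nodes, so the same holds for their average. ∎

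### PROOF OF COROLLARY 4.3

*Proof.* Let $\mathcal G$ be complete multipartite. If the support $S$ of $P$ meets two parts, then $\mathcal G[S]$ is connected and (R1) holds. If $S$ lies in one part, then (R2) holds. Theorem 4.2(a) applies in both cases.

If $\mathcal G$ is not complete multipartite, there are nonadjacent nodes $s,a$ and a node $b\in N(a)\setminus N(s)$. The edge $ab$ avoids $N(s)$, so the point mass at $s$ is not regular. Theorem 4.2(b) applies. ∎

### PROOF OF THEOREM 5.1

The theorem follows from three estimates for a single step.

**Lemma A.2.** *Let $\mathcal G$ be complete, let $P$ be admissible, and put $K=K(P)$. For $x\in\Delta^{n-1}$, let $Z(x)=(xK)(V)$ and $T(x)=xK/Z(x)$. For $z\in\mathbb R^n$, let $\Phi(z)=zAz^\top$. Then, for all $x,y\in\Delta^{n-1}$ and $z\in\mathbb R^n$,*

$$\text{(i)}\ \ d(T(x),T(y))\le\frac{d(x,y)}{Z(x)},\qquad\text{(ii)}\ \ d(T(x),P)\le\tfrac12\,d(x,P),\qquad\text{(iii)}\ \ \Phi(zK)\ge4\,\Phi(z).$$

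*Proof.* By (1), $(xK)_j=x_j+w_j(1-x_j)$ on the simplex. In particular, $PK=2P$ and $T(P)=P$. By (2),

$$w_jZ(x)\big(1-T(x)_j\big)\le w_j\big(1-x_j+w(V\setminus\{j\})\big)\le w_j(1-x_j)+1\le Z(x).$$

Therefore

$$w_j\big(1-T(x)_j\big)\le1\qquad\text{for all }x\in\Delta^{n-1}\text{ and all }j.\tag{9}$$

For $U\subseteq V$ and $t\in\mathbb R$, define $f_j(t)=1-(1-t)w_j$ for $j\in U$, and $f_j(t)=tw_j$ for $j\notin U$. Let $u=x-y$. Since $u(V)=0$, we have $(uK)_j=(1-w_j)u_j$, and so

$$Z(x)\big(T(x)(U)-t\big)-Z(y)\big(T(y)(U)-t\big)=\sum_ju_jf_j(t).\tag{10}$$

If every $f_j(t)$ lies in $[0,1]$, the right side is at most $d(x,y)$.

(i) Take $t=T(y)(U)$. For $j\in U$, we have $1-t\le1-T(y)_j$. For $j\notin U$, we have $t\le1-T(y)_j$. By (9), every $f_j(t)$ lies in $[0,1]$. Maximizing (10) over $U$ gives (i).

(ii) Take $y=P$, $\delta=d(x,P)$ and $t=P(U)+\delta/2$. Suppose that $T(x)(U)>t$, so that $0\le t<1$. For $j\in U$, we have $0\le(1-t)w_j\le(1-P_j)w_j\le1$. For $j\notin U$, (9) gives $0\le tw_j\le(1-T(x)_j)w_j\le1$. So the right side of (10) is at most $\delta$. Since $Z(P)=2$, the left side equals $Z(x)(T(x)(U)-t)+\delta>\delta$. This contradiction proves (ii).

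(iii) By continuity, we may assume that $P$ is strictly positive. Let $D=\mathrm{diag}(w)$ and $B=D^{1/2}AD^{1/2}$. The matrix $B$ is similar to $W(P)$, which has the positive left eigenvector $P$ with eigenvalue $1$. Thus $1$ is an eigenvalue of $B$ and $\rho(B)=1$. Moreover, $B=\sqrt w^{\,\top}\sqrt w-D$ has at most one positive eigenvalue. Its spectrum therefore lies in $\{1\}\cup[-1,0]$.

Write $z=\xi D^{1/2}$. Then $zK=\xi(I+B)D^{1/2}$, and

$$\Phi(zK)-4\Phi(z)=\xi\,B(B-I)(B+3I)\,\xi^\top.$$

This is nonnegative, because $t(t-1)(t+3)\ge0$ on $\{1\}\cup[-1,0]$. ∎

We now apply the lemma along the sequence.

*Proof of the theorem.* The vector $e_iK^{(1)}$ has entry $1$ at $i$ and entry $w_j^{(1)}\ge P_j^{(1)}$ at each $j\ne i$. Hence $\Phi(e_iK^{(1)})\ge2(1-P_i^{(1)})$. Since $\Phi(z)\le z(V)^2$, part (iii) gives

$$r_{i,m}^2\ge4^{m-1}\cdot2\big(1-P_i^{(1)}\big),\qquad\text{and so}\qquad 1/r_{i,m}\le\kappa\,2^{-m}.\tag{11}$$

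Let $T_k,Z_k$ correspond to $P^{(k)}$. Then $p_{i,k}=T_k(p_{i,k-1})$ and $Z_k(p_{i,k-1})=r_{i,k}/r_{i,k-1}$. Iterating (i) gives $d(p_{i,m},p_{j,m})\le1/r_{i,m}$. With (3) and (11), this proves (4).

Put $\delta_k=d(p_{i,k},P^{(k)})$. By (ii), $\delta_1\le1/2$, and for $k\ge2$,

$$2\delta_k\le d\big(p_{i,k-1},P^{(k)}\big)\le\delta_{k-1}+d\big(P^{(k-1)},P^{(k)}\big).$$

Iterating this and using (3) and (11) proves (5). We also have

$$2\delta_m\le d\big(p_{i,m-1},P^{(m)}\big)\le d(p_{i,m-1},p_{i,m})+\delta_m,$$

so $\delta_m\le d(p_{i,m-1},p_{i,m})$. Applying (3) and (11) twice at level $m$ and once at level $m-1$ proves (6).

If $P^{(m)}\to P$, then the right side of (5) tends to zero, so $\mathsf{pov}(v_i,\mathcal P,m)\to P$. The converse follows from (6). By (4), the distance between the node-level and graph-level points of view tends to zero, which gives the last equivalence. ∎

### PROOF OF THEOREM 5.3: UPPER BOUNDS

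The first upper bound is (4), and the fourth is trivial. Let $\mathcal G$ be complete multipartite with parts $V_1,\dots,V_q$. Let $\mathcal P$ be admissible with $P^{(1)}=P$, and put $\mu=\min_jP_j$.

Fix $m$ and two nodes $i,j$, ordered so that $r:=r_{i,m}\le r_{j,m}$. For $0\le k\le m$, define

$$z_k=\Big(e_i-\frac{r}{r_{j,m}}\,e_j\Big)R_k,\qquad \sigma_k=z_k(V),\qquad b_k(a)=z_k(V_a),\qquad \zeta_k(a)=\sigma_k-b_k(a).$$

Then $z_m=r(p_{i,m}-p_{j,m})$ and $\sigma_m=0$. By (1), a coordinate $u\in V_a$ changes at step $k$ by $w_u^{(k)}\zeta_{k-1}(a)$. Writing $\alpha_k(a)=w^{(k)}(V_a)$, we obtain

$$b_k(a)=b_{k-1}(a)+\alpha_k(a)\zeta_{k-1}(a),\qquad \zeta_k(a)=\zeta_{k-1}(a)+\sum_{a'\ne a}\alpha_k(a')\zeta_{k-1}(a').\tag{12}$$

For a set of steps $J$, let

$$\mathrm{Var}_a(J)=\sum_{k\in J}|b_k(a)-b_{k-1}(a)|=\sum_{k\in J}\alpha_k(a)\,|\zeta_{k-1}(a)|.$$

All coordinates in a part change in the same direction at each step, so $\|z_m\|_1\le2+\sum_a\mathrm{Var}_a([1,m])$. By (3),

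$$d\big(\mathsf{pov}(v_i,\mathcal P,m),\mathsf{pov}(v_j,\mathcal P,m)\big)\le\frac1r\Big(3+\frac12\sum_{a=1}^q\mathrm{Var}_a([1,m])\Big).\tag{13}$$

We first show that the part sums stay bounded, however large the odds are.

**Lemma A.3** (Maximum principle). *For $0\le k\le m$, we have $\min_a\zeta_k(a)\le0\le\max_a\zeta_k(a)$. Moreover, $|b_k(a)|\le1$ and $|\zeta_k(a)|\le2$ for all $a$.*

*Proof.* If all $\zeta_k(a)$ were positive, or all negative, then (12) would keep them so up to time $m$. This is impossible, because $\sum_a\zeta_m(a)=(q-1)\sigma_m=0$. This proves the first claim. Equivalently, $\sigma_k$ lies between $\min_ab_k(a)$ and $\max_ab_k(a)$.

Let $b^*=\max_ab_{k-1}(a)$, and let $a$ maximize $b_k(a)$. Then $\zeta_k(a)\le0$. If $\zeta_{k-1}(a)\le0$, then $b_k(a)\le b_{k-1}(a)\le b^*$. Otherwise, (12) gives

$$0<\zeta_{k-1}(a)\le-\sum_{a'\ne a}\alpha_k(a')\zeta_{k-1}(a')\le(b^*-\sigma_{k-1})\,w^{(k)}(V\setminus V_a).$$

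Multiplying by $\alpha_k(a)$ and using (2), we get

$$b_k(a)\le b_{k-1}(a)+b^*-\sigma_{k-1}=b^*-\zeta_{k-1}(a)<b^*.$$

So $\max_ab_k(a)$ is nonincreasing in $k$. By symmetry, $\min_ab_k(a)$ is nondecreasing. Since $|b_0(a)|\le1$, we have $|b_k(a)|\le1$ and $|\sigma_k|\le1$ for all $k$. ∎

Next we bound $r$ from below. Fix a part $a$, and put $X_k=(e_iR_k)(V_a)$ and $Y_k=(e_iR_k)(V\setminus V_a)$. Both are nondecreasing. The vector $e_iK(P)$ has mass at least $\mu$ on each part, so $\mu\le X_k,Y_k\le r$ for $1\le k\le m$. Every neighborhood contains $V_a$ or its complement. Thus (1) and (2) give

$$r_{i,k}-r_{i,k-1}\ge\min(X_{k-1},Y_{k-1}),\qquad\text{and hence}\qquad r_{i,k}\ge\mu k.\tag{14}$$

**Two parts.** If $q=2$, then $\zeta_k(1)=b_k(2)$ and $\zeta_k(2)=b_k(1)$. By Lemma A.3, we can label the parts so that $b_0(1)\ge0\ge b_0(2)$.

These signs persist. Suppose that they hold at time $k-1$ and that $b_k(1)<0$. Lemma A.3 gives $b_k(2)\ge0$, that is, $b_{k-1}(2)\ge-\alpha_k(2)b_{k-1}(1)$. Then (2) and (12) give

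$$b_k(1)\ge\big(1-\alpha_k(1)\alpha_k(2)\big)b_{k-1}(1)\ge0,$$

a contradiction. The case $b_k(2)>0$ is symmetric.

Both sequences $b_k(a)$ are therefore monotone, so $\mathrm{Var}_a([1,m])\le2$. By (13) and (14), $\mathsf{Dis}(\mathcal G,P,m)\le5/(\mu m)$.

**Three or more parts.** Now the signs can change, and we charge the resulting variation to growth of $X$ and $Y$.

**Lemma A.4.** *Let $J=[k_0+1,k_1]$ with $1\le k_0\le k_1\le m$. There are $L\ge0$ and $t_1,\dots,t_L>0$ such that*

$$\mathrm{Var}_a(J)\le4L+2,\qquad\frac{X_{k_1}}{X_{k_0}}\ge\prod_{l=1}^L(1+t_l),\qquad\frac{Y_{k_1}}{Y_{k_0}}\ge\prod_{l=1}^L\Big(1+\frac1{t_l}\Big).$$

*Proof.* For an interval $F\subseteq J$, put

$$\alpha(F)=\sum_{k\in F}w^{(k)}(V_a),\qquad\beta(F)=\sum_{k\in F}w^{(k)}(V\setminus V_a).$$

Call $F$ *heavy* if $\alpha(F)\beta(F)\ge1$, and *light* otherwise.

A light interval has $\mathrm{Var}_a(F)\le2$. To see this, consider the numbers $\zeta_{k-1}(a)$ for $k\in F$. If they are all nonnegative or all nonpositive, then $b_k(a)$ moves monotonically within $[-1,1]$. Otherwise they take both signs. By (12) and Lemma A.3, any two of them differ by at most $2\beta(F)$, so each has modulus at most $2\beta(F)$. Then $\mathrm{Var}_a(F)\le2\alpha(F)\beta(F)<2$.

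Split $J$ from left to right into $L$ shortest possible heavy intervals and a light remainder. Each of these heavy intervals is a light interval, possibly empty, followed by one step. One step has variation at most $2$ by Lemma A.3. Hence $\mathrm{Var}_a(J)\le4L+2$.

For a heavy interval $F=[k+1,k']$, equation (1) and monotonicity give

$$X_{k'}\ge X_k+\alpha(F)Y_k,\qquad Y_{k'}\ge Y_k+\beta(F)X_k.$$

With $t=\alpha(F)Y_k/X_k$, we get $X_{k'}/X_k\ge1+t$ and $Y_{k'}/Y_k\ge1+1/t$. Multiplying over the heavy intervals completes the proof. ∎

Let $m$ be large. Step $1$ contributes at most $2$ to each variation, so it suffices to consider $[2,m]$.

Suppose first that $r\ge m\log m$. Apply Lemma A.4 to $[2,m]$. Since $(1+t)(1+1/t)\ge4$, we have $4^L\le(r/\mu)^2$. The right side of (13) is then $O(\log r/r)=O(1/m)$.

Suppose now that $r<m\log m$, and let $h=\lceil m/2\rceil$. By (14), $r\ge(m-h)\min(X_h,Y_h)$ and $X_h+Y_h\ge\mu h$. Hence

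$$\min(X_h,Y_h)\le3\log m,\qquad\max(X_h,Y_h)\ge\mu m/4.$$

Whichever of $X,Y$ is smaller at time $h$ grows by a factor of at most $3\mu^{-1}\log m$ during $[2,h]$. The larger one grows by a factor of at most $4\mu^{-1}\log m$ during $[h+1,m]$. On either interval, both grow by a factor of at most $r/\mu$.

Apply Lemma A.4 to either interval. After replacing all $t_l$ by their reciprocals if necessary,

$$\prod_l(1+t_l)\le4\mu^{-1}\log m,\qquad\prod_l(1+1/t_l)\le\mu^{-1}m\log m.$$

Let $\tau=(\log m)^{-1/2}$. By the first inequality, $O(\sqrt{\log m}\,\log\log m)$ of the $t_l$ are at least $\tau$. By the second, $O(\log m/\log\log m)$ of them are less than $\tau$. Thus $\mathrm{Var}_a([1,m])=O(\log m/\log\log m)$ for each part $a$. Since $r\ge\mu m$, inequality (13) gives

$$\mathsf{Dis}(\mathcal G,P,m)=O\Big(\frac{\log m}{m\log\log m}\Big),$$

with a constant depending only on $q$ and $\mu$. ∎

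### PROOF OF THEOREM 5.3: LOWER BOUNDS

We use two observations. First, for any real row vector $c$ and any admissible sequence starting with $P$,

$$\|cM_m\|_1-|(cM_m)(V)|\le2\,\|c\|_1\,\big(\max_ir_{i,m}\big)\,\mathsf{Dis}(\mathcal G,P,m).\tag{15}$$

Indeed, writing $g_i=\mathsf{pov}(v_i,\mathcal P,m)$, we have $cM_m-(cM_m)(V)\,g_1=\sum_ic_i(r_{i,m}-1)(g_i-g_1)$.

Second, $K(P)$ is invertible if $\mathcal G$ is not complete. In that case $(PW(P))_j=w_jP(N(j))\le P_j$, with strict inequality for some $j$. Pairing with a positive right Perron vector gives $\rho(W(P))<1$.

Below, $Q=\frac12(e_1+e_2)$, with the nodes labeled as specified in each case.

**Complete graphs.** Use the constant sequence $P$. The matrix $W(P)$ is similar to a symmetric matrix, and it has trace $0$ and spectral radius $1$. It therefore has an eigenvalue $\theta\in[-1,0)$ with a real left eigenvector $c$. Since $W(P)\ge0$ and $\theta<0$, the vector $c$ has entries of both signs.

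Now $cM_m=((1+\theta)^m-1)c$, so the left side of (15) is at least $|\theta|\,(\|c\|_1-|c(V)|)>0$. Also $PR_m=2^mP$ gives $r_{i,m}\le2^m/P_i$. Hence $\mathsf{Dis}(\mathcal G,P,m)=\Omega(2^{-m})$.

**Other complete bipartite graphs.** Choose $v_1,v_2$ in the same part $V_1$, and use the sequence $P,Q,Q,\dots$. Let $y>0$ be the total odds of $V_2$ under $P$. The first row of $M_m$ has mass $y$ on $V_2$ and mass $2(m-1)y$ on $V_1$. A row indexed by $V_2$ has no mass on $V_2$. Hence $\mathsf{Dis}(\mathcal G,P,m)\ge1/(2m-1)$.

**Other complete multipartite graphs.** There are at least three parts, and some part has at least two nodes. Label the nodes so that $v_1,v_2\in V_1$, $v_3\in V_2$ and $v_4\in V_3$.

Let $L$ be the largest integer with $L^L\le m$, so that $L\sim\log m/\log\log m$. For large $m$, we have $16\le L\le m-1$. Put $\eta_l=L^{-l}$ for $1\le l\le L$, and $\eta_{L+1}=0$. The sequence will consist of $P$, then $L$ distributions supported on $\{1,2,3,4\}$, and then copies of $Q$. Set

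$$c=(0,\,0,\,1+\eta_1,\,-1,\,0,\dots,0)\,K(P)^{-1}.$$

Then $\|c\|_1=O(1)$. We follow the vector $y=cR_k$ for $k\ge1$, which stays supported on $\{1,2,3,4\}$. Write $b=y_1+y_2$ and $\zeta=y_3+y_4$. By (1), a step with odds $w$ adds to its four coordinates the amounts

$$w_1\zeta,\qquad w_2\zeta,\qquad w_3(b+y_4),\qquad w_4(b+y_3).$$

We choose the $L$ middle distributions so that, after $l-1$ of them,

$$\zeta=(-1)^{l-1}\eta_l,\qquad|b|,\ |y_3-1|,\ |y_4+1|\le\tfrac14.\tag{16}$$

This holds for $l=1$. Assume that it holds up to some $l\le L$. Then $b+y_4\le-\frac12$ and $b+y_3\ge\frac12$. If $l$ is odd, take

$$w_1=\frac1{8\eta_l},\qquad w_3=\frac{\eta_l+\eta_{l+1}}{|b+y_4|}\le4\eta_l,\qquad w_4=0,$$

and give the remaining probability to node $2$. This defines an admissible distribution: node $1$ has probability $1/(1+8\eta_l)\le1-4\eta_l$, and node $3$ has probability at most $4\eta_l$. By (2), $w_2+w_3\le8\eta_l$. If $l$ is even, use the same rule with the indices $1,2$ exchanged and the indices $3,4$ exchanged.

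The effects of these steps are as follows.

- An odd step adds $1/8$ to $y_1$, changes $y_2$ by at most $8\eta_l^2$, and subtracts $\eta_l+\eta_{l+1}$ from $y_3$.
- An even step subtracts $1/8$ from $y_2$, changes $y_1$ by at most $8\eta_l^2$, and adds $\eta_l+\eta_{l+1}$ to $y_4$.

In both cases, $\zeta$ becomes $(-1)^l\eta_{l+1}$. The changes of size $1/8$ in $b$ alternate in sign, and the remaining changes in $b$ total at most $8\sum_l\eta_l^2<1/8$. The coordinates $y_3$ and $y_4$ stay within $\eta_1+2\sum_l\eta_l<1/4$ of $1$ and $-1$. This proves (16) for $l+1$.

After all $L$ steps, we have $\zeta=0$, so the copies of $Q$ leave $y$ unchanged. Thus $y=cR_m$ satisfies $y_1-y_2\ge(L-1)/8$ and $|y(V)|\le1/4$. Since $cM_m=y-c$, the left side of (15) is at least $L/8-O(1)$.

It remains to bound the row sums. Fix $i$, and put $s_l=r_{i,l+1}$ and $u_l=(e_iR_{l+1})(V\setminus V_1)$. By (1) and the bounds on the odds, for $1\le l\le L$,

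$$u_l\le u_{l-1}+4\eta_ls_{l-1},\qquad s_l\le(1+8\eta_l)s_{l-1}+\frac{u_{l-1}}{8\eta_l}\le2s_{l-1}+\frac{L^l}{8}\,u_{l-1}.$$

Let $C_0$ be the largest row sum of $K(P)$, and let $C_l=C_0(1+4/L)^l$. Since $2/L+1/8\le1$, induction gives $u_l\le C_l$ and $s_l\le C_lL^l$. Each copy of $Q$ then adds $2u_L$ to the row sum. As $C_L\le e^4C_0$ and $L^L\le m$, we obtain $r_{i,m}\le3e^4C_0m$. By (15),

$$\mathsf{Dis}(\mathcal G,P,m)=\Omega(L/m)=\Omega\Big(\frac{\log m}{m\log\log m}\Big).$$

**All remaining graphs.** Choose nonadjacent nodes $v_1,v_2$ with different neighborhoods, and use the sequence $P,Q,Q,\dots$. The two nonzero columns of $W(Q)$ are the indicators of $N(1)$ and $N(2)$, so $W(Q)$ has rank two. Nonadjacency gives $W(Q)^2=0$. Therefore

$$\frac{M_m}{m}=\frac{K(P)\big(I+(m-1)W(Q)\big)-I}{m}\longrightarrow K(P)W(Q).$$

Since $K(P)$ is invertible, the limit has two linearly independent rows. The corresponding points of view converge to different distributions. Hence $\liminf_{m\to\infty}\mathsf{Dis}(\mathcal G,P,m)>0$. ∎
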